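# Interchanging the operators in visco-resolvent algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The visco-resolvent algorithm for a common element of $F(S)$ and $(A+B)^{-1}0$ applies the nonexpansive mapping $S$ before the forward–backward step. The algorithm of Takahashi, Takahashi and Toyoda applies it afterwards. Neither has a rate of convergence valid for all operators. We show that, when a common element exists, the distance between them does. In Hilbert spaces this holds under the parameter conditions of the known convergence theorem, and the step-size condition $\lambda_{n+1}-\lambda_n\to0$ cannot be dropped.

In every Banach space $X$ with $\dim X\ge2$, and for a constant step size, we determine the worst-case distance up to constant factors, for the implicit nets and for the algorithms with slowly decreasing viscosity weights. It is the sum of the inverse moduli of convexity of $X$ and $X^*$, evaluated at the weight. It therefore tends to zero with the weight exactly when $X$ is uniformly convex and uniformly smooth.

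*Keywords:* Monotone operator, nonexpansive mapping, resolvent, viscosity method, modulus of convexity.

*2020 MSC:* 47J25, 47H09, 47H05, 46B20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with domain in $C$, and let $S:C\to C$ be nonexpansive. Put $J_\lambda=(I+\lambda B)^{-1}$ and $T_\lambda=J_\lambda(I-\lambda A)$. To find a point of
$$\Omega=F(S)\cap(A+B)^{-1}0,$$
Takahashi, Takahashi and Toyoda [14] introduced the algorithm
$$y_{n+1}=\beta_ny_n+(1-\beta_n)S\big(\alpha_ng(y_n)+(1-\alpha_n)T_{\lambda_n}y_n\big).\tag{1.1}$$
Their $g$ is constant; we allow a contraction, as in Moudafi's viscosity method [11]. The visco-resolvent algorithm of [9] uses the operators in the opposite order:
$$x_{n+1}=\beta_nx_n+(1-\beta_n)J_{\lambda_n}\big(\alpha_ng(x_n)+(1-\alpha_n)Sx_n-\lambda_nASx_n\big).\tag{1.2}$$
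The corresponding implicit nets are
$$y_t=S\big(tg(y_t)+(1-t)T_\lambda y_t\big),\qquad x_t=J_\lambda\big(tg(x_t)+(1-t)Sx_t-\lambda ASx_t\big).\tag{1.3}$$
By [9, Theorem 3.2], if $\Omega\ne\emptyset$ and $\alpha_n,\beta_n\in(0,1)$, then (1.2) converges strongly under the following conditions:

- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $\lambda_n/(1-\alpha_n)$ stays in a compact subset of $(0,2\alpha)$, and $\lambda_{n+1}-\lambda_n\to0$.

We ask whether the two methods merely share a limit, or follow the same path with an error that is uniform over all operators.

**Remark 1.1.** One cannot compare the methods through their limit. Let $A=0$, let $S$ and $J_\lambda$ project onto two distinct lines through the origin of the plane, and let $g$ be a constant unit vector on one of them, taken also as the starting point. Then $\Omega=\{0\}$. Yet for fixed $t$ and $n$, the norms of $x_t,y_t,x_n,y_n$ tend to $1$ as the angle between the lines tends to $0$.

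**Remark 1.2.** The closest earlier result known to us is due to Cheval, Kohlenbach and Leuştean [5]. They reduce the modified Halpern and Tikhonov–Mann iterations to each other by an exact identity between the iterates. Bauschke and Moursi [1] use exact identities to compare the two orders in the Douglas–Rachford algorithm. Such identities are not available here, because the Mann averaging does not commute with a nonlinear $S$. Suzuki [13] and Kohlenbach and Pinto [7] pass from constant anchors to contractions, keeping the operators in place. Sabach and Shtern [12] and Chen [4] estimate residuals of anchored methods, which do not control the distance between two iterations.

We prove that the two methods do follow the same path.

- In Hilbert spaces, (C1)–(C3) give a rate for $\|x_n-y_n\|\to0$ that is uniform over all operators (Theorem 3.2 and Corollary 3.4). The main step shows that $S$ commutes with the averaging along the orbit, up to a defect whose sum can be controlled.
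- In every Banach space of dimension at least two, with constant step size, we find the exact order of the worst-case distance. Theorem 3.1 treats the nets and Theorem 3.3 the algorithms with slowly decreasing $\alpha_n$.
- Uniform closeness fails if the step sizes oscillate, or if $S$ is interchanged with the forward step alone (Examples 3.6 and 3.7).

## 2. Preliminaries

Let $X$ be a real Banach space with $\dim X\ge2$ and closed unit ball $\mathbb B$. A functional $\phi\in X^*$ *norms* $x$ if $\|\phi\|=1$ and $\phi(x)=\|x\|$. An operator $B$ is *m-accretive* if $I+\lambda B$ is onto for all $\lambda>0$ and, whenever $u\in Bx$ and $v\in By$, some $\phi$ norming $x-y$ satisfies $\phi(u-v)\ge0$. Thus, for $p,q\in X$, some $\phi$ norming $J_\lambda p-J_\lambda q$ satisfies
$$\|J_\lambda p-J_\lambda q\|\le\phi(p-q).\tag{2.1}$$

Fix $\alpha>0$ and $k\in[0,1)$. *Admissible data* consist of:

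- closed convex sets $C\subset D\subset X$;
- a nonexpansive $S:D\to C$ and a $k$-contraction $g:C\to D$;
- a mapping $A:C\to X$ such that $N=I-2\alpha A$ is nonexpansive;
- an m-accretive $B$ with domain in $C$;
- a point $z\in\Omega$.

In a Hilbert space, the conditions on $A$ and $B$ are those of Section 1. The non-self contraction $g=\gamma f$ of [9] is covered by taking $D=H$ and replacing $S$ with $SP_C$, which does not change $x_n$ or $x_t$.

Put $R=\|g(z)-z\|$ for the nets. For the algorithms, with $x_0,y_0\in C$, put
$$R=\max\{\|g(z)-z\|,\|x_0-z\|,\|y_0-z\|\}.$$

For $\theta=\lambda/(2\alpha)\in(0,1)$ and $0<t<1-\theta$ we have $(1-t)I-\lambda A=(1-t-\theta)I+\theta N$. Hence
$$U_tx=J_\lambda\big(tg(x)+(1-t)Sx-\lambda ASx\big),\qquad V_ty=S\big(tg(y)+(1-t)T_\lambda y\big)$$
are $(1-(1-k)t)$-contractions of $C$. Their fixed points are $x_t$ and $y_t$.

Replacing $A,B$ with $A-Az$, $B+Az$ changes none of these schemes. If $R=0$, all the schemes are constant at $z$. Otherwise, after translating and scaling by $(1-k)/R$, we may assume that the data are *normalized*:
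$$z=0,\qquad A0=0\in B0,\qquad\|g(0)\|\le1-k,\qquad x_0,y_0\in\mathbb B.$$
Then $g,S,T_\lambda,U_t,V_t$ send points of $\mathbb B$ into $\mathbb B$. The letter $K$ denotes constants that depend only on the quantities named in the statement being proved, and never on $X$ or the data.

Define the inverse modulus of convexity and its symmetrization by
$$\eta_X(t)=\sup\{\|x-y\|:x,y\in\mathbb B,\ \|x+y\|\ge2-2t\},\qquad\omega_X=\eta_X+\eta_{X^*}.$$
The function $\eta_X$ is nondecreasing, and $\eta_X(t)\ge t$ for $t\le1$. In a Hilbert space, $\omega_X(t)=4\sqrt{2t-t^2}$ for $t\le1$.

**Lemma 2.1.** *For $M\ge1$, $\eta_X(Mt)\le M\eta_X(t)$. In particular, $\eta_X(s)\le(1+s/t)\eta_X(t)$ for $s\ge0$ and $t>0$.*

*Proof.* Let $x,y\in\mathbb B$ with $\|x+y\|\ge2-2Mt$, and write $x+y=\|x+y\|e$ with $\|e\|=1$. The points $e+(x-e)/M$ and $e+(y-e)/M$ lie in $\mathbb B$, and their sum has norm at least $2-2t$. ∎

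**Lemma 2.2.** *There is an absolute constant $L$ with the following property. If $t>0$, $\|p\|\ge\eta_{X^*}(t)$ and $\phi$ norms $p$, then*
$$\|p+h\|\le\|p\|+\phi(h)+L\,\eta_{X^*}(t)\big(t+\|h\|^2/t\big)\qquad(h\in X).$$

*Proof.* Let $\rho$ be the modulus of smoothness of $X$. The ratio $\rho(\tau)/\tau$ is nondecreasing. By Figiel's inequality, $\rho(M\tau)\le LM^2\rho(\tau)$ for $M\ge1$, with $L$ absolute [10, Proposition 1.e.5].

Put $\eta^*=\eta_{X^*}(t)$ and $\tau=t/\eta^*$. For unit vectors $x,y$, let $\phi_\pm$ norm $x\pm\tau y$, and write $\|\phi_++\phi_-\|=2-2s$. By Lemma 2.1,
$$\|x+\tau y\|+\|x-\tau y\|\le2-2s+\tau\eta^*(1+s/t)\le2+t.$$
Thus $\rho(t/\eta^*)\le t/2$. Since $\|p-h\|\ge\|p\|-\phi(h)$, we obtain
$$\|p+h\|-\|p\|-\phi(h)\le2\|p\|\rho(\|h\|/\|p\|)\le2\eta^*\rho(\|h\|/\eta^*)\le L\eta^*t\max\{1,\|h\|^2/t^2\}.\qquad∎$$

**Lemma 2.3.** *Let the data be normalized, let $0<t<1-\theta$, and let $x,y\in C\cap\mathbb B$. Put $u=U_tx$, $w=T_\lambda y$ and $v=tg(y)+(1-t)w$. Suppose $\|u-x\|\le Mt$ and $\|Sv-y\|\le Mt$. There is $K=K(M,k,\theta)>0$ such that $\|y-v\|\le K\omega_X(t)$, and such that $\|x-y\|\ge K\omega_X(t)$ implies*
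$$\|u-v\|\le\|Sx-y\|-\tfrac{1-k}2\,t\,\|x-y\|.\tag{2.2}$$

*Proof.* Put $h=t(g(x)-Sx)$ and $h'=t(g(y)-w)$. Both have norm at most $2t$, and
$$u=J_\lambda((I-\lambda A)Sx+h),\qquad v=w+h'.$$
Consequently $\|p\|-\|T_\lambda p\|\le(M+2)t$ both for $p=Sx$ and for $p=y$.

For such a $p$ we use a quantitative form of the argument of Bruck and Reich [2]. By (2.1), some $\phi$ norming $T_\lambda p$ satisfies $\|T_\lambda p\|\le(1-\theta)\phi(p)+\theta\|p\|$. Hence $\|p+T_\lambda p\|\ge2\|p\|-Kt$. For $p\ne0$, Lemma 2.1 gives
$$\|p-T_\lambda p\|\le\|p\|\eta_X(Kt/\|p\|)\le K\eta_X(t),$$
and the bound is trivial for $p=0$. Therefore
$$\|Sx-u\|+\|y-w\|\le K\eta_X(t).$$
This proves the first assertion. It also shows that $d=\|u-w\|$ differs from $\|x-y\|$ by at most $K\eta_X(t)$.

For the second assertion we may thus assume $d\ge\eta^*:=\eta_{X^*}(t)$. By (2.1), some $\phi$ norming $u-w$ satisfies $d\le\|Sx-y\|+\phi(h)$. Let $\psi$ norm $u-v$, and write $\psi(u-w)=(1-s)d$ with $s\ge0$. Then $\|\phi+\psi\|\ge2-s$, so $\|\phi-\psi\|\le(1+s/(2t))\eta^*$. It follows that
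$$\begin{aligned}\|u-v\|&=d-sd-\psi(h')\\&\le\|Sx-y\|+\phi(h-h')+(\phi-\psi)(h')-sd\\&\le\|Sx-y\|+\phi(h-h')+2t\eta^*+s(\eta^*-d).\end{aligned}$$
The last term is nonpositive. Finally,
$$\phi(h-h')=t\phi(g(x)-g(y))-td+t\phi(u-Sx)\le-(1-k)t\|x-y\|+Kt\eta_X(t).$$
Enlarging $K$ gives (2.2). ∎

**Lemma 2.4.** *For each $t\in(0,1)$ there are admissible data with $C=D=X$, $A=0$, $z=0$ and $g\equiv q$, $\|q\|=1$, such that $S$ and $J_\lambda=J$ are linear and*
$$JSJ=mJ,\qquad SJS=mS,\qquad1-t\le m\le1,\qquad\|Jq-Sq\|\ge\omega_X(t)/13.$$

*Proof.* Let $\phi$ norm a unit vector $e$. The operator given by $Bx=\ker\phi$ for $x\in\mathbb Re$ is m-accretive, and all its resolvents equal $Jx=\phi(x)e$. Let $Sx=\psi(x)e'$ with $\|\psi\|,\|e'\|\le1$. The two identities hold with $m=\phi(e')\psi(e)$. We choose these objects in two ways.

First let $x,y\in\mathbb B$ with $\|x+y\|\ge2-2t/3$. Take $e=(x+y)/\|x+y\|$ and $\psi=\phi$, and let $e'$ be whichever of $x,y$ is farther from $e$. Then $m\ge1-t$ and $\|J-S\|\ge\|x-y\|/2$.

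Next let $\psi_1,\psi_2$ lie in the dual unit ball, with $\|\psi_1+\psi_2\|\ge2-2t/3$. Take a unit vector $e'=e$ with $(\psi_1+\psi_2)(e)\ge2-t$, and let $\psi$ be whichever $\psi_i$ is farther from $\phi$. Then $m\ge1-t$ and $\|J-S\|\ge\|\psi_1-\psi_2\|/2$.

Since $\max\{\eta_X(t/3),\eta_{X^*}(t/3)\}\ge\omega_X(t)/6$, we can arrange $\|J-S\|>\omega_X(t)/13$ and then choose $q$. ∎

The last lemma is the standard forward–backward estimate with a perturbation.

**Lemma 2.5.** *Let $X$ be a Hilbert space, $0<\lambda\le b<2\alpha$ and $\kappa=1-b/(2\alpha)$. For $p,y\in C$ and $h\in X$, the vector $d=J_\lambda(p-\lambda Ap+h)-T_\lambda y$ satisfies*
$$\|d\|^2\le\|p-y\|^2-\kappa\|p-y-d\|^2+2\langle d,h\rangle.$$

*Proof.* Put $e=p-y-d$. Monotonicity of $B$ gives $\langle e-\lambda(Ap-Ay)+h,d\rangle\ge0$. Inverse strong monotonicity gives $-\langle Ap-Ay,d\rangle\le\|e\|^2/(4\alpha)$. Now use $2\langle e,d\rangle=\|p-y\|^2-\|d\|^2-\|e\|^2$. ∎

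## 3. Main results

**Theorem 3.1.** *Let $X$ be a real Banach space with $\dim X\ge2$, let $0<\lambda<2\alpha$, and let $0<t<1-\lambda/(2\alpha)$. For all admissible data, the nets (1.3) satisfy*
$$\|x_t-y_t\|\le KR\,\omega_X(t),$$
*where $K$ depends only on $k$ and $\lambda/\alpha$. For each such $t$ there are admissible data with $R=1$ and $\|x_t-y_t\|\ge\omega_X(t)/26$.*

*Proof.* Normalize and apply Lemma 2.3 with $x=x_t$, $y=y_t$ and $M=0$. Here $\|Sx-y\|=\|Su-Sv\|\le\|u-v\|$, so (2.2) is impossible unless $x=y$. This proves the upper bound.

For the data of Lemma 2.4 we have $x_t=\zeta Jq$ and $y_t=\zeta Sq$, where $\zeta=t/(1-(1-t)m)\ge1/2$. ∎

For the algorithms, assume from now on that $c\le\beta_n\le1-c$ for some $c>0$, and put
$$\mu_n=1-\beta_n,\qquad\nu=c(1-k)/4.$$
Let $u_n$ be the resolvent term in (1.2), and let $w_n=T_{\lambda_n}y_n$ and $v_n=\alpha_ng(y_n)+(1-\alpha_n)w_n$. Thus
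$$x_{n+1}=\beta_nx_n+\mu_nu_n,\qquad y_{n+1}=\beta_ny_n+\mu_nSv_n.$$
For any sequence $\{a_n\}$ of vectors, define its averages by $\bar a_0=a_0$ and $\bar a_{n+1}=\beta_n\bar a_n+\mu_na_n$. For $n\ge1$,
$$\bar a_n=\sum_{j<n}\pi_{nj}a_j,\qquad\sum_{j<n}\pi_{nj}=1,\qquad0\le\pi_{nj}\le(1-c)^{n-1-j}.\tag{3.1}$$
Both proofs below estimate $\Delta_n=x_n-\bar v_n$, which satisfies
$$\Delta_{n+1}=\beta_n\Delta_n+\mu_n(u_n-v_n).\tag{3.2}$$

**Theorem 3.2.** *Let $X$ be a Hilbert space. Suppose that $\alpha_n\in(0,1)$, $c\le\beta_n\le1-c$ and $a\le\lambda_n\le b(1-\alpha_n)$, where $c>0$ and $0<a\le b<2\alpha$. Let $\{\varepsilon_n\}\subset(0,1]$ be nonincreasing, with $\{(n+1)\varepsilon_n\}$ nondecreasing and*
$$\varepsilon_n\ge\max\{\alpha_n,\ |\lambda_{n+1}-\lambda_n|/b\}.$$
*Define $\xi_0=1$ and $\xi_{n+1}=(1-\nu\alpha_n)\xi_n+\nu\alpha_n\varepsilon_n$. Then, for all admissible data and all $n$, the sequences (1.1) and (1.2) satisfy*
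$$\|Sx_n-y_n\|\le KR\,\xi_n^{1/2},\qquad\|x_n-y_n\|\le KR\,\xi_n^{1/4},$$
*where $K$ depends only on $k$, $c$, $a/b$ and $b/\alpha$.*

*Proof.* Normalize the data and put
$$p_n=y_n-w_n,\qquad s_n=Sv_n-y_n,\qquad h_n=v_n-w_n,$$
$$E_n=\|x_n-Sx_n\|^2+\|p_n\|^2+\|s_n\|^2.$$
Note that $\|h_n\|\le2\alpha_n$. We repeatedly use
$$\|\beta_nx+\mu_ny\|^2=\beta_n\|x\|^2+\mu_n\|y\|^2-\beta_n\mu_n\|x-y\|^2.\tag{3.3}$$

*Step 1. Weighted sums.* Let $\Gamma_n=\prod_{j<n}(1-\nu\alpha_j)^{-1}$ and $\sigma=1-c/2$. Then $\{\xi_n\}$ is nonincreasing, $\xi_n\ge\varepsilon_n$, and
$$\Gamma_{n+1}\le\frac{\Gamma_n}{1-c/4},\qquad\Gamma_n\xi_n=1+\nu\sum_{j<n}\Gamma_{j+1}\alpha_j\varepsilon_j.$$
Call a nonnegative sequence $\{a_n\}$ *small* if $\sum_{j<n}\Gamma_{j+1}a_j\le K\Gamma_n\xi_n$ for all $n$. Since $\sigma<1-c/4$, summing geometric series gives the first two of the following facts. The third follows on multiplying by $\Gamma_{n+1}$ and summing.

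- (P1) The sequences $\{\alpha_n\varepsilon_n\}$ and $\{\sigma^n\}$ are small.
- (P2) If $\{a_n\}$ is small, then $a_n\le K\xi_n$, and $\{\sum_{j\le n}\sigma^{n-j}a_j\}$ is small.
- (P3) If $\{a_n\}$ is small, $b_0\le K$ and $b_{n+1}\le(1-\nu\alpha_n)b_n+a_n$, then $b_n\le K\xi_n$.

*Step 2. The sequence $\delta_n=\varepsilon_n(\alpha_n+E_n)$ is small.* Lemma 2.5 with $y=0$ gives
$$\|u_n\|^2\le\|x_n\|^2-\kappa\|Sx_n-u_n\|^2+4\alpha_n,\qquad\|Sv_n\|^2\le\|y_n\|^2-\kappa\|p_n\|^2+\alpha_n.$$
By (3.3),
$$\begin{aligned}\|x_n-Sx_n\|^2&\le K\big(\|x_n\|^2-\|x_{n+1}\|^2+4\alpha_n\big),\\ \|p_n\|^2+\|s_n\|^2&\le K\big(\|y_n\|^2-\|y_{n+1}\|^2+\alpha_n\big).\end{aligned}\tag{3.4}$$
Multiply by $\Gamma_{n+1}\varepsilon_n$ and sum by parts. The claim follows because $\|x_n\|,\|y_n\|\le1$ and
$$\Gamma_{n+1}\varepsilon_n-\Gamma_n\varepsilon_{n-1}\le\nu\Gamma_{n+1}\alpha_n\varepsilon_n.$$

*Step 3. Commuting $S$ with the averaging.* Define
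$$\ell_0=4,\qquad\ell_{n+1}=\beta_n\ell_n+\beta_n\mu_n\big(\|v_n-\bar v_n\|^2-\|s_n\|^2\big).$$
We claim that
$$\|Sx-y_n\|^2\le\|x-\bar v_n\|^2+\ell_n\qquad(x\in D\cap\mathbb B).\tag{3.5}$$
This is a recursive form of the transportation formula for enlargements [3]. It is clear for $n=0$. If it holds for $n$, two applications of (3.3) give
$$\begin{aligned}\|Sx-y_{n+1}\|^2&\le\beta_n(\|x-\bar v_n\|^2+\ell_n)+\mu_n\|x-v_n\|^2-\beta_n\mu_n\|s_n\|^2\\&=\|x-\bar v_{n+1}\|^2+\ell_{n+1}.\end{aligned}$$
Taking $x=\bar v_n$ in (3.5) shows that $\ell_n\ge0$.

*Step 4. The sequence $\{\ell_n\}$ is small.* Put $q_n=y_n+h_n$, and define $\Lambda_n$ in the same way as $\ell_n$, with $q$ in place of $v$:
$$\Lambda_0=4,\qquad\Lambda_{n+1}=\beta_n\Lambda_n+\beta_n\mu_n\big(\|q_n-\bar q_n\|^2-\|s_n\|^2\big).$$
The variance of a sequence $\{a_j\}$ under the weights (3.1) is
$$\operatorname{Var}_n(a)=\sum_{j<i<n}\pi_{ni}\pi_{nj}\|a_i-a_j\|^2.$$
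It satisfies $\operatorname{Var}_{n+1}(a)=\beta_n\operatorname{Var}_n(a)+\beta_n\mu_n\|a_n-\bar a_n\|^2$. Hence
$$\ell_n-\Lambda_n=\operatorname{Var}_n(v)-\operatorname{Var}_n(q).$$

Let $j<i<n$. The definition of the resolvent gives
$$w_j=J_{\lambda_i}\big(y_j-\lambda_iAy_j+(\lambda_i/\lambda_j-1)p_j\big).$$
By Lemma 2.5,
$$\|w_i-w_j\|^2\le\|y_i-y_j\|^2-\kappa\|p_i-p_j\|^2+\tfrac2a|\lambda_i-\lambda_j|\,\|p_j\|\,\|w_i-w_j\|.$$
Passing from $w,y$ to $v,q$ adds $-2\langle p_i-p_j,h_i-h_j\rangle$ to the difference of the squared distances. Therefore
$$\|v_i-v_j\|^2-\|q_i-q_j\|^2\le\kappa^{-1}\|h_i-h_j\|^2+\tfrac2a|\lambda_i-\lambda_j|\,\|p_j\|\,\|w_i-w_j\|.\tag{3.6}$$
We also have
$$|\lambda_i-\lambda_j|\le b(n-j)\varepsilon_j,\qquad\|w_i-w_j\|\le2\sum_{l=j}^{n-1}E_l^{1/2},\qquad\varepsilon_j\le(n-j)\varepsilon_l\quad(j\le l<n).$$
So the right side of (3.6) is at most $K(n-j)^2\sum_{l=j}^{n-1}\delta_l$. Summing with the weights (3.1), we obtain
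$$\ell_n-\Lambda_n\le r_n:=K\sum_{l<n}\sigma^{n-l}\delta_l.$$
The sequence $\{r_{n+1}\}$ is small by (P2).

We now show that the recursion for $\Lambda_n$ telescopes. Put $G_n=y_n-\bar q_n$ and $s_n'=s_n-h_n$. Then
$$G_{n+1}=\beta_nG_n+\mu_ns_n',\qquad q_n-\bar q_n=G_n+h_n.\tag{3.7}$$
Using (3.3),
$$\begin{aligned}\mu_n\big(\|q_n-\bar q_n\|^2-\|s_n\|^2\big)&=\mu_n\big(\|G_n\|^2-\|s_n'\|^2\big)+2\mu_n\langle G_n-s_n',h_n\rangle\\&=\|G_n\|^2-\|G_{n+1}\|^2-\beta_n\mu_n\|G_n-s_n'\|^2+2\mu_n\langle G_n-s_n',h_n\rangle\\&\le\|G_n\|^2-\|G_{n+1}\|^2+K\alpha_n^2.\end{aligned}$$
Divide the recursion for $\Lambda_{n+1}$ by $\beta_n$, and put $\hat\ell_n=\Lambda_n+r_n\ge\ell_n\ge0$. Since $1/\beta_n\ge1+c$,
$$(1+c)\hat\ell_{n+1}+\|G_{n+1}\|^2\le\hat\ell_n+\|G_n\|^2+K(\alpha_n^2+r_{n+1}).$$
By (3.7), $\|G_{n+1}\|^2\le\sigma\|G_n\|^2+K(E_n+\alpha_n)$. As $\{\varepsilon_n\}$ is nonincreasing, (P1) and (P2) show that $\{\varepsilon_n\|G_n\|^2\}$ is small. Thus, for a small sequence $\{a_n\}$,
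$$(1+c)\hat\ell_{n+1}+\|G_{n+1}\|^2\le\hat\ell_n+(1-\nu\alpha_n)\|G_n\|^2+a_n.$$
Multiply by $\Gamma_{n+1}$, use $\Gamma_{n+1}\le(1+c/2)\Gamma_n$, and sum. This gives
$$\frac c2\sum_{j=1}^n\Gamma_j\hat\ell_j+\Gamma_n\|G_n\|^2\le K\Gamma_n\xi_n.$$
Hence $\{\ell_n\}$ is small and $\|G_n\|^2\le K\xi_n$.

*Step 5. The first estimate.* Put $d=u_n-w_n$, $d'=Sx_n-y_n$ and $h=\alpha_n(g(x_n)-Sx_n)$. Since $u_n-v_n=d-h_n$, Lemma 2.5 gives
$$\begin{aligned}\|u_n-v_n\|^2&\le\|d'\|^2-\kappa\|d'-d\|^2+2\langle d,h-h_n\rangle+4\alpha_n^2\\&\le\|d'\|^2+2\langle d',h-h_n\rangle+K\alpha_n^2.\end{aligned}$$
Here $h-h_n=\alpha_n(g(x_n)-g(y_n)-d'-p_n)$ and $\|g(x_n)-g(y_n)\|\le k\|d'\|+E_n^{1/2}$. Young's inequality yields
$$\|u_n-v_n\|^2\le(1-(1-k)\alpha_n)\|Sx_n-y_n\|^2+K\delta_n.$$
Together with (3.2) and (3.5), this gives
$$\|\Delta_{n+1}\|^2\le(1-\nu\alpha_n)\|\Delta_n\|^2+\ell_n+K\delta_n.$$
By (P3), $\|\Delta_n\|^2\le K\xi_n$. By (3.5) and (P2), $\|Sx_n-y_n\|^2\le K\xi_n$.

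*Step 6. The second estimate.* From (3.7) and Step 4 we get $\|s_n\|\le K\xi_n^{1/2}$. Then (3.4) gives
$$\|p_n\|^2\le K(2\|s_n\|+\alpha_n)\le K\xi_n^{1/2}.$$
Since $\xi_j\le(1-c/4)^{j-n}\xi_n$ for $j\le n$, (3.1) gives $\|\bar p_n\|\le K\xi_n^{1/4}$. The identity $x_n-y_n=\Delta_n-G_n-\bar p_n$ completes the proof. ∎

For regular parameters we obtain the exact order in every Banach space.

**Theorem 3.3.** *Let $X$ be a real Banach space with $\dim X\ge2$. Suppose that $\lambda_n\equiv\lambda\in(0,2\alpha)$, $c\le\beta_n\le1-c$ with $c>0$, $0<\alpha_0<1-\lambda/(2\alpha)$, and*
$$0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\nu=\frac{c(1-k)}4.$$
*For all admissible data and all $n$,*
$$\|x_n-y_n\|\le KR\,\omega_X(\alpha_n),$$
*where $K$ depends only on $k$, $c$, $\lambda/\alpha$ and $\alpha_0$. For each $n\ge1$ there are admissible data with $R=1$ and $\|x_n-y_n\|\ge c\,\alpha_0\,\omega_X(\alpha_n)/13$.*

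For large $n_0$, the hypothesis allows $\alpha_n=(n+n_0)^{-s}$ with $0<s<1$, and $\alpha_n=M/(n+n_0)$ with $M\ge1/\nu$.

*Proof.* Normalize, and write $\omega_n=\omega_X(\alpha_n)$ and $d_n=\|\Delta_n\|$. The hypothesis gives
$$\alpha_{n+1}\ge(1-\nu\alpha_n)\alpha_n,\qquad\alpha_j\le(1+\nu(n-j))\alpha_n\quad(j\le n).\tag{3.8}$$

We first bound the residuals as in [12]. The mapping $U_{\alpha_n}$ is a $(1-(1-k)\alpha_n)$-contraction, and on $C\cap\mathbb B$ it differs from $U_{\alpha_{n+1}}$ by at most $2\nu\alpha_n^2$. Hence
$$\|u_{n+1}-x_{n+1}\|\le(1-4\nu\alpha_n)\|u_n-x_n\|+2\nu\alpha_n^2.$$
Induction gives $\|u_n-x_n\|\le(2/\alpha_0)\alpha_n$. The same argument with $V_{\alpha_n}$ gives this bound for $\|Sv_n-y_n\|$. Thus Lemma 2.3 applies at every step.

It also follows that $\|v_{n+1}-v_n\|\le K\alpha_n$, so $\|v_n-v_j\|\le K(n-j)^2\alpha_n$ for $j<n$. By (3.1) and Lemma 2.3,
$$\|v_n-\bar v_n\|\le K\alpha_n,\qquad\sum_{j<n}\pi_{nj}\|v_j-\bar v_n\|^2\le K\alpha_n^2,\qquad\big|d_n-\|x_n-y_n\|\big|\le K\omega_n.\tag{3.9}$$

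For $n\ge1$ we have
$$y_n=\sum_{j<n}\pi_{nj}Sv_j+\beta_0\cdots\beta_{n-1}(y_0-Sv_0).$$
By (3.8), the last term has norm at most $K\alpha_n^2$. If $d_n\ge\omega_n$, then Lemma 2.2 and (3.9) give
$$\|Sx_n-y_n\|\le\sum_{j<n}\pi_{nj}\|\Delta_n+\bar v_n-v_j\|+K\alpha_n^2\le d_n+K\alpha_n\omega_n,$$
because the linear terms cancel. Combine this with (2.2) and (3.9). There is a constant $K_0$ such that $d_n\ge K_0\omega_n$ implies
$$\|u_n-v_n\|\le\big(1-\tfrac{1-k}4\alpha_n\big)d_n,\qquad\text{and hence}\qquad d_{n+1}\le(1-\nu\alpha_n)d_n.$$
In all cases, $d_{n+1}\le d_n+K\alpha_n$.

Lemma 2.1 and (3.8) give $\omega_{n+1}\ge(1-\nu\alpha_n)\omega_n$. So the ratio $d_n/\omega_n$ does not increase while it is at least $K_0$, and from below $K_0$ it can only move to a value at most $K$. It is therefore bounded, and (3.9) gives the upper estimate.

For the lower estimate, take the data of Lemma 2.4 with $t=\alpha_n$, and let $x_0=y_0=0$. Then $x_j=\zeta_jJq$ and $y_j=\zeta_jSq$, where
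$$\zeta_0=0,\qquad\zeta_{j+1}=\beta_j\zeta_j+\mu_j\big(\alpha_j+(1-\alpha_j)m\zeta_j\big).\tag{3.10}$$
For $j<n$ we have $(1-\alpha_j)m\ge\max\{0,1-2\alpha_j\}$. Since $c\alpha_0\le1/2$, induction gives $\zeta_j\ge c\alpha_0$ for $1\le j\le n$. ∎

**Corollary 3.4.** *In a Hilbert space, assume (C1)–(C3). There is a sequence $\tau_n\to0$, depending only on $k$, $\alpha$ and the three parameter sequences, such that $\|x_n-y_n\|\le R\tau_n$ for all admissible data.*

*Proof.* The conditions provide $a$, $b$ and $c$ as in Theorem 3.2. Take
$$\varepsilon_n=\sup_{j\ge0}\ \min\Big\{1,\frac{j+1}{n+1}\Big\}\max\{\alpha_j,|\lambda_{j+1}-\lambda_j|/b\}.$$
Then $\varepsilon_n\to0$. Since $\xi_n\le\varepsilon_j+\Gamma_j/\Gamma_n$ for $j\le n$ and $\Gamma_n\to\infty$, also $\xi_n\to0$. ∎

**Corollary 3.5.** *In the setting of Theorem 3.1, let $W_X(t)$ be the supremum of $\|x_t-y_t\|$ over admissible data with $R\le1$. As $t\to0$:*

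1. *$W_X(t)\to0$ if and only if $X$ is uniformly convex and uniformly smooth.*
2. *If $X$ is an $L_p$ space, $1<p<\infty$, then $W_X(t)\asymp t^{\min\{1/p,\,1-1/p\}}$.*
3. *$W_X(t)$ is never $o(\sqrt t)$, and it is $O(\sqrt t)$ only if $X$ is isomorphic to a Hilbert space.*

*The same statements hold for the algorithms of Theorem 3.3 when $\alpha_n\to0$, with $\alpha_n$ in place of $t$.*

*Proof.* We have $W_X\asymp\omega_X$, and the rest is classical [10, Section 1.e]. The space $X$ is uniformly smooth exactly when $X^*$ is uniformly convex. The modulus of convexity of $L_p$ has order $\epsilon^{\max\{2,p\}}$. By Nordlander's theorem, no space of dimension at least two has a larger modulus of convexity than Hilbert space. If $\omega_X(t)=O(\sqrt t)$, then both moduli of $X$ have power type 2. So $X$ has type 2 and cotype 2, and Kwapień's theorem [8] applies. For the algorithms, note that $\alpha_{n+1}\ge\alpha_n/2$ and that $\omega_X$ is monotone. ∎

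The next two examples show the limits of these results.

**Example 3.6.** *Corollary 3.4 fails without the condition $\lambda_{n+1}-\lambda_n\to0$.*

Fix a small $t>0$ and write the points of the Euclidean plane as $(r,\sqrt t\,s)$. Let $B=0$, let $A$ be the projection onto the second axis, and let $g\equiv(21/2,0)$. In the coordinates $(r,s)$, define
$$S(r,s)=\big(r-t\chi(r-s),\ s+\chi(r-s)\big),\qquad\chi(\cdot)=\min\{\cdot,5\}.$$
Then $I-S$ is the gradient of a convex function and is $(1+t)$-Lipschitz. So $S$ is nonexpansive, and it fixes $0$.

Take $\alpha_n\equiv t$ and $\beta_n\equiv1/2$, with $\lambda_n=1$ for even $n$ and $\lambda_n=1/2$ for odd $n$. Two steps of either algorithm form a contraction. Hence each algorithm is attracted to an orbit $(r_0,s_0),(r_1,s_1)$ of period two.

These coordinates stay bounded as $t\to0$, since $|r_n|\le21/2$ and $|s_{n+1}|\le\frac34|s_n|+K$. Also $r_1-r_0=O(t)$. Add the two equations for $r$, divide by $t$, and let $t\to0$. Every limit point for (1.2) satisfies
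$$s_0=2s_1,\qquad6s_1=\min\{r,s_1+5\},\qquad21-2r=\chi(r-s_0)+\chi(r-s_1).$$
Thus $s_1=\min\{r/6,1\}$. The right side of the last equation is nondecreasing in $r$, so the only solution has $r=6$.

Every limit point for (1.1) satisfies
$$2s_1=s_0+\chi(r),\qquad2s_0=s_1+\min\{r,s_1/2+5\},\qquad21-2r=\chi(r)+\chi(r-s_1/2).$$
If $r=6$, the first two equations give $s_1=16/3$, and the third reads $9=25/3$, which is false. So the two periodic orbits stay a fixed distance apart as $t\to0$.

Now let $\alpha_n$ be constant on sufficiently long blocks, with values tending to $0$. All of (C1)–(C3) hold except $\lambda_{n+1}-\lambda_n\to0$. At the end of each block, the data belonging to its value of $t$, started at $0$, keep $\|x_n-y_n\|$ bounded away from $0$.

**Example 3.7.** *Interchanging $S$ with the forward step alone is not uniformly negligible.*

Regard $\mathbb C^2$ as a real Hilbert space. Let $Q_1,Q_2,Q_3$ be the orthogonal projections onto the complex lines through $(1,0)$, $(1,\sqrt t)$ and $(1,i\sqrt t)$. Take $J_\lambda=Q_1$, $S=Q_2$, $A=I-Q_3$, $\lambda=\alpha=1$ and $g\equiv(1,0)$. Compare $x_t$ with the solution of
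$$x_t'=J_\lambda\big(tg(x_t')+(1-t)S(I-\lambda A)x_t'\big).$$
On the first line, $Q_1Q_3Q_2$ and $Q_1Q_2Q_3$ act as the scalars $(1-it)/(1+t)^2$ and $(1+it)/(1+t)^2$. Hence, as $t\to0$, $x_t\to(1/(3+i),0)$ and $x_t'\to(1/(3-i),0)$. Therefore $\|x_t-x_t'\|\to1/5$, although $R=1$.

**Remark 3.8.** The exponent $1/2$ in Theorem 3.2 is optimal. For constant $\lambda_n$ and $\alpha_n=(n+n_0)^{-s}$ with $0<s<1$, we may take $\varepsilon_n=\alpha_n$, and then $\xi_n=O(\alpha_n)$. Let $A=0$, let $J$ and $S$ project onto two lines whose angle has squared sine $\alpha_n$, and let $g\equiv q$ be a unit vector with $Jq=0$. With $x_0=y_0=0$, (3.10) gives $x_n=0$ and $\|y_n\|\ge c\alpha_0\sqrt{\alpha_n}$.

We do not know whether the exponent $1/4$ is optimal for irregular parameters. Nor do we know whether Corollary 3.4 extends to uniformly convex and uniformly smooth spaces.

## 4. Applications

Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $G:C\times C\to\mathbb R$ be a monotone bifunction that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Put
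$$EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}.$$
The resolvents $T_\lambda$ of $G$ [6] are the resolvents of a maximal monotone operator with domain in $C$ and zero set $EP(G)$; see [9, Lemma 4.3].

Let $S:C\to C$ be nonexpansive with $F(S)\cap EP(G)\ne\emptyset$, and let $\tilde x$ be the minimum norm point of this set. The schemes of [9] approximate $\tilde x$ without using $P_C$. The next result shows that they stay uniformly close to the projected schemes they replace.

**Theorem 4.1.** *For $\lambda>0$ and $t\in(0,1)$, the nets*
$$x_t=T_\lambda((1-t)Sx_t),\qquad y_t=SP_C((1-t)T_\lambda y_t)$$
*satisfy $\|x_t-y_t\|\le K\|\tilde x\|\sqrt t$, with $K$ an absolute constant.*

*Suppose that (C1) and (C2) hold, that $\{\lambda_n\}$ lies in a compact subset of $(0,\infty)$, and that $\lambda_{n+1}-\lambda_n\to0$. For $x_0=y_0\in C$, let*
$$\begin{aligned}x_{n+1}&=\beta_nx_n+(1-\beta_n)T_{\lambda_n}((1-\alpha_n)Sx_n),\\y_{n+1}&=\beta_ny_n+(1-\beta_n)SP_C((1-\alpha_n)T_{\lambda_n}y_n).\end{aligned}$$
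*Then $\|x_n-y_n\|\le\tau_n\max\{\|\tilde x\|,\|x_0-\tilde x\|\}$, where $\tau_n\to0$ depends only on the parameter sequences.*

*Proof.* Take $A=0$, $g=0$ and $z=\tilde x$, and replace $S$ with $SP_C$. Any $\alpha>0$ is admissible. For $t\le1/2$, apply Theorem 3.1 with $\alpha=2\lambda$. For $t>1/2$, both points lie within $\|\tilde x\|$ of $\tilde x$. For the sequences, apply Corollary 3.4 with $\alpha$ large enough. ∎

## References

[1] H. H. Bauschke, W. M. Moursi, On the order of the operators in the Douglas–Rachford algorithm, Optim. Lett. 10 (2016), 447–455.

[2] R. E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, Houston J. Math. 3 (1977), 459–470.

[3] R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25–43.

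[4] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.

[5] H. Cheval, U. Kohlenbach, L. Leuştean, On modified Halpern and Tikhonov–Mann iterations, arXiv:2203.11003.

[6] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[7] U. Kohlenbach, P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, arXiv:2102.03981.

[8] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, Studia Math. 44 (1972), 583–595.

[9] P. Li, S. M. Kang, L.-J. Zhu, Visco-resolvent algorithms for monotone operators and nonexpansive mappings, J. Nonlinear Sci. Appl. 7 (2014), 325–344.

[10] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, 1979.

[11] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

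[12] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640–660.

[13] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.

[14] S. Takahashi, W. Takahashi, M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, J. Optim. Theory Appl. 147 (2010), 27–41.
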